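# When Choosing Controls by Fit Keeps Difference-in-Differences Tests Valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often pick the control group, or the synthetic control weights, that best reproduce the treated group's pre-treatment path, and then test as though the choice had been made in advance. This practice can overreject badly even under parallel trends. We determine when it cannot. Suppose the treated-minus-control gaps are normal with separable covariance, as when regions are independent and share one pattern of serial correlation. After selection by any quadratic measure of fit, the absolute standardized error is stochastically no larger than that of a fixed comparison. The result holds for any number of candidates and periods, and it allows overlapping pools, continuous weights and penalties. A Student test remains valid in finite samples when the serial correlation is entirely unknown. Both structural conditions are necessary for the guarantee. Every nonseparable covariance admits a selection rule that overrejects, and so does every non-Euclidean norm used to measure fit.

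Journal of Economic Literature classification: C12, C21, C23.

## 1. Introduction

Can a researcher try many control groups, keep the one that best tracks the treated region before the policy, and still use the ordinary confidence interval? The answer matters. Hoshino and Nakano (2026) rank 39 comparison jurisdictions for Washington's minimum-wage increase. Their ordinary interval for the employment effect is $[-0.8, 2.6]$ percentage points, and the interval adjusted for the ranking is $[-7.2, 2.4]$. In one of their simulations, all five candidates satisfy parallel trends, yet the ordinary 5 percent difference-in-differences (DiD) test rejects a true null in 20.87 percent of reports. With $J$ candidates, they show that the rate can approach $1-0.95^J$.

A single pre-test behaves differently. De Chaisemartin and D'Haultfœuille (2026) show that, under correct specification, the ordinary test for a prespecified comparison stays conservative after it passes a symmetric convex pre-test. Their tool is the Gaussian correlation inequality (Šidák, 1967; Royen, 2014). The event that one control beats its rivals is not convex, so that argument does not reach a search. Between these two results lies the question most relevant to practice: does the search cause overrejection in the models that researchers ordinarily use?

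We show that it does not when the covariance is separable, meaning the product of a covariance across controls and a covariance across dates. Independent regions with a common serial covariance are the leading case. Our results are as follows.

- After selection by any quadratic fit criterion, the ordinary test is conservative at every level (Theorem 1). The menu may contain single regions, overlapping pools, or all synthetic control weights. No correction for its size is needed.
- The serial covariance need not be known or consistently estimated. A Student test that treats the selected weights as fixed is valid in finite samples, even with more periods than controls (Theorem 2).
- Among nondegenerate normal models, this protection holds for all time weights and all best-fit rules if and only if the covariance is separable (Theorem 5).
- Among norms used to measure fit, it holds for all separable models and all such rules if and only if the norm is Euclidean (Theorem 6). Absolute-error and worst-period fit do not share it.

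The last result shows that convexity cannot explain the protection. We prove a Gaussian inequality specific to quadratic forms. It writes the fit criterion as a sum of squares along a Markov chain that ends at the estimation error, and then traces the winner backward along that chain.

Our guarantee differs from that of Hoshino and Nakano (2026). They adjust the interval to obtain coverage conditional on each report, for a fixed finite menu with unrestricted means and covariance. We keep the ordinary interval and assume parallel trends over the whole window, as in their main simulation. We bound its error rate averaged over reports. The bound also holds conditional on each report when the candidates are exchangeable.

The closest positive results concern experimental design. Wang and Li (2023) show that choosing the best of several independently drawn assignments by Mahalanobis distance narrows the estimator's asymptotic quantile ranges. Schindl and Branson (2024) study acceptance rules based on general quadratic forms. With independent candidates, the chance of winning is a decreasing function of one's own loss, and Šidák's inequality applies. DiD candidates are dependent because they share the treated region. Hoshino and Nakano (2026, Propositions 1 and 4) identify two special cases without overrejection: a model with two controls, and exchangeable dates. To our knowledge, no earlier result covers dependent menus with arbitrary serial correlation.

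Other work changes the procedure. Sarfati and Vilfort (2026) residualize the estimator on the diagnostics, which requires their joint covariance. For synthetic controls, finite-sample methods rely on exchangeable regions (Abadie, Diamond and Hainmueller, 2010; Lei and Sudijono, 2024), exchangeable residuals over time (Chernozhukov, Wüthrich and Zhu, 2021), or held-out periods with restricted serial dependence (Spruk, 2026). Theorem 2 instead assumes normality and a cross-sectional covariance known up to scale. It uses every period and permits unequal regional variances.

## 2. Why quadratic fit protects the conventional test

### 2.1. The gaps, the estimate, and the covariance

Region $0$ is treated, and regions $1,\dots,J$ are potential controls. For control $j$, let $V_j\in\mathbb R^m$ collect the pre-treatment gaps between regions $0$ and $j$, each measured relative to a base period. Let $H_j$ be the average post-treatment gap relative to the same base. Stack the rows $V_j'$ into the $J\times m$ matrix $V$ and the $H_j$ into the vector $H$.

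A *comparison* is a weight vector $w\in\mathbb R^J$ with $\mathbf 1'w=1$. Fix time weights $b\in\mathbb R^m$ and a positive semidefinite $m\times m$ matrix $A$. The estimate and the fit loss are

$$
\hat\tau_w=w'(H-Vb),\qquad Q(w)=w'VAV'w. \tag{1}
$$

The choice $b=\mathbf 1/(m+1)$ gives the usual DiD estimate, which subtracts the pre-treatment mean gap. Suitable matrices $A$ give the centered sum of squared gaps, weighted versions of it, squared differences in slopes, and the numerator of a joint pre-trend statistic.

Let $\tau$ be the average treatment effect on the treated. Put $X=(V,\,H-\tau\mathbf 1)$ and $c=(-b',1)'$, so that $\hat\tau_w-\tau=w'Xc$.

**Assumption 1 (Parallel trends and separable covariance).** The matrix $X$ is normal with mean zero, and

$$
\operatorname{Cov}(X_{js},X_{j't})=\Omega_{jj'}\Gamma_{st}
$$

for positive definite matrices $\Omega$ and $\Gamma$.

For a fixed comparison, the estimate has variance $\sigma_w^2=(w'\Omega w)(c'\Gamma c)$. The *conventional test* uses this formula at the selected weights and compares the standardized estimate with a normal critical value.

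Assumption 1 places no restriction on serial correlation and does not require stationarity. It holds in the two-way fixed effects model with independent, identically distributed normal error paths, the error structure assumed by Arkhangelsky et al. (2021). In that case $\Omega=I+\mathbf 1\mathbf 1'$. If region $j$ averages $n_j$ such paths, then

$$
\Omega=n_0^{-1}\mathbf 1\mathbf 1'+\operatorname{diag}(n_1^{-1},\dots,n_J^{-1}).
$$

Conditional on the factors, the assumption also covers interactive fixed effects whose loadings are independent, identically distributed normal draws, independent of identically distributed normal error paths. The loadings then contribute to $\Gamma$.

Separability implies that $\operatorname{Cov}(\hat\tau_j,V_{j'})$ is $\Omega_{jj'}$ times one fixed vector, where $\hat\tau_j$ uses control $j$ alone. An estimate that is uncorrelated with its own gaps is therefore uncorrelated with its rivals' gaps. The design behind the 20.87 percent rejection rate violates this implication.

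### 2.2. Representing the choice of control

**Best-fit rules.** A *finite best-fit rule* consists of an ordered list of comparisons $w_1,\dots,w_L$ and nondecreasing functions $h_\ell:[0,\infty)\to\mathbb R\cup\{\infty\}$. It reports the first entry that minimizes the score $h_\ell\{Q(w_\ell)\}$. The list may contain one further entry, "no report," with a constant score. The *best-fit rules* form the smallest class that contains the finite rules and is closed under almost-sure limits of rules that always report. We write $\hat w$ for the reported comparison.

The list, the scores, $A$ and $b$ are nonrandom. The functions $h_\ell$ may differ across entries, so the researcher can favor some comparisons over others. Table 1 gives examples.

**Table 1.** Workflows that are best-fit rules

| Workflow | Score of entry $\ell$ at loss $q$ |
|---|---|
| Choose the closest region or pool | $q$ |
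| Rank by standardized fit | $q/(w_\ell'\Omega w_\ell)$ |
| Penalize the weights | $q+p(w_\ell)$ |
| Screen, then rank the survivors | $q$ if $q\le q_\ell$, otherwise $\infty$ |
| Try controls in turn until one passes | $\ell$ if $q\le q_\ell$, otherwise $\infty$ |
| Rank, then require the winner's loss to be at most $q_0$ | $q$, with "no report" listed last at score $q_0$ |

*Note:* In the fourth and fifth rows, "no report" is listed first at score $\infty$.

Limits supply the continuous menus. Let $\mathcal W$ be a closed set of comparisons and $p$ a continuous penalty. Suppose that, almost surely, $Q+p$ has compact sublevel sets and a unique minimizer on $\mathcal W$. Take a dense sequence in $\mathcal W$ and minimize over its first $L$ points. The minimized values decrease to the minimum, and the minimizers stay in a compact set. They therefore converge to the minimizer, which is thus a best-fit rule.

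This covers synthetic control with an intercept, fitted to pre-treatment outcomes. It also covers ridge, elastic-net and best-subset versions with weights summing to one (Doudchenko and Imbens, 2016), whenever the minimizer is unique. If the unpenalized minimizer on the simplex is not unique, the one with smallest norm is a limit of ridge solutions and is again covered.

### 2.3. The size of the test after selection

Let $\bar\Phi$ be the standard normal upper tail. Let $R^2<1$ be the population coefficient of determination from regressing $\hat\tau_w$ on $V'w$. Under Assumption 1, it is the same for every fixed $w$.

**Theorem 1 (Selection by quadratic fit is conservative).** *Under Assumption 1, every best-fit rule that always reports satisfies, for all $z>0$,*

$$
2\bar\Phi\!\left(\frac{z}{\sqrt{1-R^2}}\right)\;\le\;\Pr\bigl(|\hat\tau_{\hat w}-\tau|>z\,\sigma_{\hat w}\bigr)\;\le\;2\bar\Phi(z). \tag{2}
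$$

*For a finite rule that reports with positive probability, the same bounds hold conditional on reporting.*

The upper bound is the error rate of a comparison fixed in advance. It involves neither the number of candidates nor the number of periods, and it is attained when $R=0$. The matrix $A$ need bear no relation to $\Gamma$. The lower bound limits how conservative the test can be. The selected error is symmetric about zero, so one-sided tests at levels below one half are conservative too.

When all candidates have the same variance, (2) is also a statement about accuracy. The best-fitting control has a stochastically smaller absolute error than any fixed control, however poorly the quadratic criterion was chosen.

### 2.4. Where the bound comes from

First suppose that each entry's score is an increasing function of its absolute standardized error. Ask which entry would win if every error equaled the critical value $z$. The answer is nonrandom. If the actual winner's error exceeds $z$, this reference entry's error must also exceed $z$, or the reference entry would have won. Rejection after selection thus implies rejection for one fixed comparison.

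In general, the loss depends on many coordinates, and the error is only correlated with them. Lemma A1 rewrites the loss as a weighted sum of squares of a scalar Gaussian Markov chain, plus an independent term. The last variable in the chain is the estimation error. The chain is an algebraic construction that exists for every $\Gamma$ and has no connection with calendar time.

Setting the last variable equal to $z$ now produces a reference entry that depends only on the earlier steps. That entry is itself selected by a best-fit rule on a shorter chain, so we can repeat the argument. Separability ensures that a candidate's next step, given all candidates' earlier steps, depends only on its own current position.

## 3. Feasible inference with unknown serial correlation

### 3.1. A Student test from the cross-section

With aggregate data, $\Gamma$ may have far more entries than there are regions. We can test without it. Suppose $J\ge2$ and $\Omega$ is known up to scale. For a trial effect $\tau_0$, let $y=H-Vb-\tau_0\mathbf 1$ be the vector of single-control estimates minus $\tau_0$. Define

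$$
s_w^2=\frac1{J-1}\left\{y'\Omega^{-1}y-\frac{(w'y)^2}{w'\Omega w}\right\},
\qquad
t_w(\tau_0)=\frac{\hat\tau_w-\tau_0}{s_w\sqrt{w'\Omega w}}. \tag{3}
$$

For fixed $w$, the statistic $t_w(\tau)$ has Student's distribution with $J-1$ degrees of freedom. With identically distributed independent regions and equal weights, it is the group-level regression statistic of Donald and Lang (2007).

**Theorem 2 (Finite-sample validity of the Student test).** *Under Assumption 1 with $J\ge2$, every best-fit rule that always reports satisfies, for all $z>0$ and every $\Gamma$,*

$$
\Pr\{|t_{\hat w}(\tau)|>z\}\le\Pr(|T_{J-1}|>z), \tag{4}
$$

*where $T_{J-1}$ has Student's distribution. For a finite rule that reports with positive probability, the bound holds conditional on reporting.*

The same observations choose the weights, estimate the effect and estimate its variance. No degrees of freedom are lost to fitting the weights, even if the pre-treatment fit is perfect.

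Inverting the test requires solving one quadratic inequality in $\tau_0$. With critical value $z$, its leading coefficient is

$$
1-\frac{z^2}{z^2+J-1}\,(\hat w'\Omega\hat w)(\mathbf 1'\Omega^{-1}\mathbf 1).
$$

For $\Omega=I+\mathbf 1\mathbf 1'$ and nonnegative weights, the product of the last two factors is below two. The 95 percent confidence set is then a bounded interval whenever $J\ge7$, because $z^2<J-1$.

With individual-level normal data, one can instead estimate $\Gamma$ by the pooled within-region covariance, which is independent of the regional means. Conditioning on that estimate and applying (2) shows that the usual pooled Student test is conservative for rules that always report. In this case $A$ and the scores may depend on the estimate.

### 3.2. Large regional samples

Normality is needed only in the limit.

**Corollary 3 (Nonnormal outcomes).** *Suppose $r_n(V_n,\,H_n-\tau_n\mathbf 1)$ converges in distribution to a matrix $X$ satisfying Assumption 1, and $A_n\to_pA$. Let $\hat w_n$ minimize*

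$$
r_n^2\,w'V_nA_nV_n'w+p(w)
$$

*over a compact set $\mathcal W$ of comparisons, with $p$ continuous. Suppose the limiting criterion has a unique minimizer almost surely. If the standard errors satisfy $\sup_{w\in\mathcal W}|r_n\hat\sigma_{n,w}-\sigma_w|\to_p0$, then for every $z>0$,*

$$
\limsup_{n\to\infty}\Pr\bigl(|\hat\tau_{n,\hat w_n}-\tau_n|>z\,\hat\sigma_{n,\hat w_n}\bigr)\le2\bar\Phi(z).
$$

Uniqueness holds for a finite menu when $A\ne0$, since a tie is a zero of a nonzero polynomial in $V$. It also holds for a convex menu with a strictly convex penalty.

## 4. Screens, individual reports, and invalid rivals

Theorem 1 covers screens that use the same quadratic form as the ranking. Researchers often rank by squared gaps and then apply a joint pre-trend test, which uses a different form. Its statistic is

$$
\mathcal T(w)=\frac{w'V\Gamma_{VV}^{-1}V'w}{w'\Omega w},
$$

where $\Gamma_{VV}$ is the pre-treatment block of $\Gamma$. For fixed $w$, it is chi-squared with $m$ degrees of freedom.

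**Proposition 4 (Reporting conventions).** *Consider a best-fit rule that always reports, followed by the conventional test at level $\alpha$.*

*(a) Under Assumption 1, the winner passes the level-$\alpha_0$ chi-squared test based on $\mathcal T$ with probability at least $1-\alpha_0$. Conditional on passing, the effect test has size at most $\alpha/(1-\alpha_0)$.*

*(b) Under Assumption 1, suppose the rule is finite and ties have probability zero. Suppose that any entry can be mapped to any other by a permutation of the controls that preserves $\Omega$, the set of entries and their score functions. Then (2) and (4) hold conditional on each individual report.*

*(c) Suppose the rule is finite and only a subset of the controls satisfies Assumption 1. The other controls may have any distribution. The probability of reporting a comparison supported on that subset and falsely rejecting is at most $\alpha$.*

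Part (a) addresses the protocol behind the 20.87 percent rate. Under separability, with both tests at 5 percent, that protocol rejects in at most 5.27 percent of reports for any number of candidates. Part (b) covers choosing the closest of $J$ exchangeable regions, or the best-fitting equally weighted pool of a given size. Part (c) bounds overall size by $\alpha$ plus the probability of selecting an invalid comparison.

Some restriction is needed in part (b). Suppose a fallback control is reported only when the preferred control fails a pre-trend $t$-test. If the fallback's error is correlated with that test statistic, equation (A4) below shows overrejection conditional on reporting the fallback. Theorem 1 says that underrejection on the other report at least offsets it. A researcher who wants coverage for every individual report can use the adjustment of Hoshino and Nakano (2026).

## 5. When selection can raise the size of the test

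### 5.1. Separability is necessary

We now drop separability and allow any dependence among regions. The conventional test still uses the true fixed-comparison variance of the reported estimate.

Fix two comparisons $w$ and $\tilde w$, a nonzero vector $g\in\mathbb R^m$, and a cutoff $s>0$. The *fallback rule* reports $w$ if $|w'Vg|$ is at most $s$ times its standard deviation, and reports $\tilde w$ otherwise. It is a finite best-fit rule with $A=gg'$.

**Theorem 5 (The covariances that protect the test).** *Let $J\ge2$, and let $X$ be normal with mean zero and a positive definite covariance that is not separable. For every $b$ outside a Lebesgue-null set, there are nonnegative comparisons $w,\tilde w$ and a vector $g$ with the following property. For every cutoff $s>0$ and level $\alpha\in(0,1)$, the conventional test after the fallback rule has size greater than $\alpha$.*

*Consequently, for any fixed $\alpha$, a centered nondegenerate normal model keeps size at most $\alpha$ for all $b$, all $A$ and all best-fit rules if and only if it is separable.*

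For independent regions, the gaps of two different controls have cross-covariance equal to the treated region's covariance. Separability then means exactly that all regions have proportional covariance matrices for the coordinates in (1). Unequal sizes of otherwise similar regions are harmless. Different patterns of serial correlation expose the test to some selection rule.

### 5.2. Quadratic fit is necessary

A pre-test of a fixed comparison can use any norm and remain conservative. A choice between dependent controls cannot. For a norm $\|\cdot\|$ on $\mathbb R^m$, consider the rule

$$
\text{report control 2 if }\|V_1\|>s_1\text{ and }\|V_2\|\le s_2,\text{ and otherwise report control 1.} \tag{5}
$$

This rule minimizes the nondecreasing scores $2\cdot1\{\|V_1\|>s_1\}$ and $1+2\cdot1\{\|V_2\|>s_2\}$. If the norm comes from an inner product, it is a best-fit rule and Theorem 1 applies.

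**Theorem 6 (The norms that protect the test).** *Suppose $\|\cdot\|$ does not come from an inner product. Fix $b$ and $\alpha\in(0,1)$. There are cutoffs $s_1,s_2$ and a model satisfying Assumption 1 with $J=2$ and independent regions in which the conventional test after (5) has size greater than $\alpha$.*

Theorems 5 and 6 locate the boundary of the guarantee. They do not say that every rule outside it overrejects, or that the excess is large.

## 6. Discussion

A search over controls does not by itself invalidate the conventional test. Under parallel trends and quadratic fit, overrejection in a normal model requires a covariance that is not separable. The number of candidates matters for worst-case size only after separability fails.

A researcher who reports the conventional interval after a search should therefore state three things.

- **Fit criterion.** Give the quadratic form, the menu, and any penalties or cutoffs.
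- **Covariance.** Explain why regions share a serial covariance up to scale. With individual-level data, the regional covariance matrices can be compared directly.
- **Guarantee.** Say whether the claim concerns all reports together or the particular control reported.

Our results do not address local violations of parallel trends in the selected comparison (Roth, 2022). Nor do they cover penalties or time weights tuned on the same gaps. Several effects can be tested together by applying Theorem 1 or 2 to each and using Bonferroni's inequality. Whether joint Wald tests of several post-treatment effects are also conservative remains open.

## Appendix A. Proofs

### A.1. Writing the fit loss along a chain

The first lemma iterates Wedderburn's rank-one reduction (see Chu, Funderlic and Golub, 1995). It is related to Lanczos tridiagonalization (Lanczos, 1950).

**Lemma A1.** *Let $B$ be positive semidefinite on a finite-dimensional Euclidean space, and let $d$ be a unit vector. There are unit vectors $d_1,\dots,d_k$ with $d_k=d$, weights $\lambda_i\ge0$, and a positive semidefinite $B_0$ such that*

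$$
B=B_0+\sum_{i=1}^k\lambda_id_id_i',\qquad B_0d_i=0\quad(1\le i\le k).
$$

*Moreover, for $i\ge2$,*

$$
d_i=r_id_{i-1}+\sqrt{1-r_i^2}\,n_i,
$$

*where $0<r_i<1$ and $n_i$ is a unit vector orthogonal to $d_1,\dots,d_{i-1}$.*

*Proof.* We first find $\lambda\ge0$ and a vector $n$ such that $B^*=B-\lambda dd'$ is positive semidefinite, $B^*n=0$ and $n'd>0$.

If $d$ is not in the range of $B$, take $\lambda=0$ and let $n$ be the projection of $d$ on the kernel of $B$. Otherwise choose $n$ with $Bn=d$. Then $n'd=n'Bn>0$, and we take $\lambda=1/(n'd)$, so that $B^*n=0$. The Cauchy–Schwarz inequality gives $(d'x)^2=(n'Bx)^2\le(n'Bn)(x'Bx)$ for every $x$. Hence $B^*$ is positive semidefinite.

Now use induction on the dimension. If $d$ is parallel to $n$, as it must be in dimension one, take $k=1$, $\lambda_1=\lambda$ and $B_0=B^*$. Otherwise write

$$
d=rd^*+\sqrt{1-r^2}\,n/|n|,
$$

with $d^*$ a unit vector in $n^\perp$ and $0<r<1$. The matrix $B^*$ maps $n^\perp$ to itself. Apply the induction hypothesis there to $(B^*,d^*)$, extend the resulting $B_0$ by $B_0n=0$, and append $d$ with weight $\lambda$. All earlier vectors are orthogonal to $n$. Also $B_0d=0$, because $B_0$ annihilates both $d^*$ and $n$. ∎

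### A.2. Tracing the winner backward

The next lemma combines stochastic monotonicity of Markov chains (Daley, 1968) with a comparison of successive leaders, in the spirit of follow-the-leader arguments (Kalai and Vempala, 2005). It allows any dependence among the entries that is consistent with (A1).

**Lemma A2.** *Let $\mathcal F_1\subset\dots\subset\mathcal F_k$ be $\sigma$-fields. For each entry $\ell$ of a finite ordered list, let $a_{\ell,i}\ge0$ be $\mathcal F_i$-measurable, with a law $\mu_i$ that does not depend on $\ell$. Suppose that for $i\ge2$ and $x\ge0$,*

$$
\Pr(a_{\ell,i}>x\mid\mathcal F_{i-1})=G_i(a_{\ell,i-1},x), \tag{A1}
$$

*where $G_i$ does not depend on $\ell$ and is nondecreasing in its first argument. Let $S$ be the first minimizer of $\Psi_\ell(a_{\ell,1},\dots,a_{\ell,k})$, where each $\Psi_\ell$ is a Borel function into $\mathbb R\cup\{\infty\}$ that is nondecreasing in every argument. Then for all $x\ge0$,*

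$$
\Pr(a_{S,k}>x)\le\mu_k(x,\infty).
$$

*If the list also has a "no report" entry with constant score, then*

$$
\Pr(a_{S,k}>x,\ \text{report})\le\mu_k(x,\infty)\Pr(\text{report}).
$$

*Proof.* Fix $x$ and define

$$
\psi_\ell=\Psi_\ell(a_{\ell,1},\dots,a_{\ell,k}),\qquad
\psi_\ell^*=\Psi_\ell(a_{\ell,1},\dots,a_{\ell,k-1},x).
$$

Let $S^*$ be the first minimizer of $\psi_\ell^*$. We claim that

$$
\{a_{S,k}>x\}\subset\{a_{S^*,k}>x\}. \tag{A2}
$$

Suppose instead that $a_{S,k}>x\ge a_{S^*,k}$. Order the pairs (score, position in the list) lexicographically. Monotonicity and the definition of $S^*$ give

$$
(\psi_{S^*},S^*)\le(\psi^*_{S^*},S^*)\le(\psi^*_S,S)\le(\psi_S,S).
$$

Since $S$ minimizes $(\psi_\ell,\ell)$, we obtain $S^*=S$, a contradiction. This proves (A2).

If $k=1$, then $S^*$ is nonrandom and (A2) gives the result. If $k\ge2$, then $S^*$ is $\mathcal F_{k-1}$-measurable and is a rule of the same form for the first $k-1$ steps. By induction, $a_{S^*,k-1}$ is stochastically no larger than $\mu_{k-1}$. Therefore

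$$
\Pr(a_{S,k}>x)\le\mathbb E\,G_k(a_{S^*,k-1},x)\le\int G_k(a,x)\,\mu_{k-1}(da)=\mu_k(x,\infty).
$$

The last equality is the expectation of (A1).

For the final assertion, give the "no report" entry an independent copy of $(a_{1,i})_{i\le k}$ and add its first $i$ steps to $\mathcal F_i$. The hypotheses still hold, and $S$ is independent of the copy because that entry's score is constant. The first assertion gives

$$
\Pr(a_{S,k}>x,\ \text{report})+\mu_k(x,\infty)\Pr(\text{no report})\le\mu_k(x,\infty).
$$

Rearranging completes the proof. ∎

### A.3. The normal test

*Proof of Theorem 1.* Begin with a finite rule. Write $X=\Omega^{1/2}Z\Gamma^{1/2}$, where $Z$ has independent standard normal entries. Put $\omega_\ell=w_\ell'\Omega w_\ell$ and

$$
v_\ell=\frac{\Omega^{1/2}w_\ell}{\sqrt{\omega_\ell}},\qquad
d=\frac{\Gamma^{1/2}c}{\sqrt{c'\Gamma c}},\qquad
B=\Gamma^{1/2}\begin{pmatrix}A&0\\0&0\end{pmatrix}\Gamma^{1/2}.
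$$

The vectors $v_\ell$ and $d$ have unit length. Apply Lemma A1 to $(B,d)$ and set $\xi_i=Zd_i\in\mathbb R^J$. Then

$$
\frac{\hat\tau_{w_\ell}-\tau}{\sigma_{w_\ell}}=v_\ell'\xi_k,\qquad
Q(w_\ell)=\omega_\ell\Bigl\{v_\ell'ZB_0Z'v_\ell+\sum_{i=1}^k\lambda_i(v_\ell'\xi_i)^2\Bigr\}. \tag{A3}
$$

Because $B_0d_i=0$ for all $i$, the matrix $ZB_0Z'$ is independent of $(\xi_1,\dots,\xi_k)$. Condition on it. Each score is then a nondecreasing function of the variables $a_{\ell,i}=|v_\ell'\xi_i|$, $1\le i\le k$.

Let $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$. Lemma A1 gives

$$
\xi_i=r_i\xi_{i-1}+\sqrt{1-r_i^2}\,Zn_i,
$$

where $Zn_i\sim N(0,I_J)$ is independent of $\mathcal F_{i-1}$. Thus every $a_{\ell,i}$ has the law of $|N|$, for $N$ standard normal, and (A1) holds with

$$
G_i(a,x)=\Pr\Bigl(\bigl|r_ia+\sqrt{1-r_i^2}\,N\bigr|>x\Bigr).
$$

This function is nondecreasing in $a\ge0$. Apply Lemma A2 at $x=z$ and average over $ZB_0Z'$. We obtain the upper bound in (2), including the version conditional on reporting.

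Suppose next that $\hat w_n\to\hat w$ almost surely and that each $\hat w_n$ satisfies the upper bound. The standardized error is continuous in $w$, and rejection is defined by a strict inequality. Fatou's lemma shows that $\hat w$ satisfies the bound as well. This covers all best-fit rules.

For the lower bound, normal regression and separability give $Xc=V\beta+E$. Here $E$ is independent of $V$ and has law $N\{0,(1-R^2)(c'\Gamma c)\Omega\}$. The report is a function of $V$. Given $V$, its standardized error is therefore normal with variance $1-R^2$. The probability that such a variable exceeds $z$ in absolute value is smallest when its mean is zero. ∎

### A.4. The Student test

For this test, we run the chain on the unit sphere. The required monotonicity follows from a reflection argument of the kind used by Baernstein and Taylor (1976).

**Lemma A3.** *Let $J\ge2$, $\kappa\ge0$ and $x\ge0$, and let $v,\eta\in\mathbb R^J$ be unit vectors. Suppose $\theta$ has density proportional to $\exp(\kappa\eta'\theta)$ on the unit sphere. Then $\Pr(|v'\theta|>x)$ depends on $(v,\eta)$ only through $|v'\eta|$ and is nondecreasing in it.*

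*Proof.* Let $\chi(\theta)=1\{|v'\theta|>x\}$. Since $\chi$ is even, the probability equals

$$
C_\kappa\int\chi(\theta)\cosh(\kappa\eta'\theta)\,d\theta,
$$

with a constant $C_\kappa$ that does not depend on $\eta$. Rotation invariance and evenness in $\eta$ give the first claim.

For $0\le a_1<a_2\le1$, choose a unit vector $n\perp v$ and set $\eta_j=a_jv+\sqrt{1-a_j^2}\,n$. Let $e$ and $f$ be the unit vectors along $\eta_2-\eta_1$ and $\eta_2+\eta_1$. They form an orthonormal basis of the span of $v$ and $n$, with $v'e>0$ and $v'f>0$. The reflection $P=I-2ee'$ exchanges $\eta_1$ and $\eta_2$, and

$$
(v'\theta)^2-(v'P\theta)^2=4(v'e)(v'f)\,(e'\theta)(f'\theta),
$$

$$
(\eta_2'\theta)^2-(\eta_1'\theta)^2=|\eta_2-\eta_1|\,|\eta_2+\eta_1|\,(e'\theta)(f'\theta).
$$

These two expressions have the same sign. The probability at $\eta_2$ minus the probability at $\eta_1$ is therefore

$$
\frac{C_\kappa}2\int\{\chi(\theta)-\chi(P\theta)\}\{\cosh(\kappa\eta_2'\theta)-\cosh(\kappa\eta_1'\theta)\}\,d\theta\ge0. \qquad∎
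$$

*Proof of Theorem 2.* Take a finite rule and retain the notation of (A3). Write $\xi_i=\rho_i\theta_i$, with $\rho_i=|\xi_i|$. At $\tau_0=\tau$, we have $y=\sqrt{c'\Gamma c}\,\Omega^{1/2}\xi_k$. Substitution in (3) gives

$$
t_{w_\ell}(\tau)^2=(J-1)\,\frac{(v_\ell'\theta_k)^2}{1-(v_\ell'\theta_k)^2}.
$$

The test thus rejects exactly when $|v_\ell'\theta_k|>x$, where $x=z/\sqrt{z^2+J-1}$.

Condition on $ZB_0Z'$ and on all the radii $\rho_1,\dots,\rho_k$. From the Gaussian transition densities, the directions have joint density proportional to

$$
\prod_{i=2}^k\exp(\kappa_i\theta_{i-1}'\theta_i),\qquad
\kappa_i=\frac{r_i\rho_{i-1}\rho_i}{1-r_i^2}.
$$

The integral of the $i$th factor over $\theta_i$ does not depend on $\theta_{i-1}$. The directions consequently form a Markov chain with the transition laws of Lemma A3. By rotation invariance, each $\theta_i$ is uniform on the sphere.

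Set $a_{\ell,i}=|v_\ell'\theta_i|$ and $\mathcal F_i=\sigma(\theta_1,\dots,\theta_i)$. Lemma A3 verifies (A1). By (A3), each score is nondecreasing in these variables, with $\lambda_i\rho_i^2$ in place of $\lambda_i$. Lemma A2 bounds the conditional rejection probability by its value for a fixed comparison and a uniform direction, which is $\Pr(|T_{J-1}|>z)$.

This number does not depend on the conditioning variables. Averaging therefore proves both assertions for finite rules. Fatou's lemma, applied to the absolute cosine $|v'\theta_k|$, extends (4) to limits. ∎

### A.5. Large samples and reporting conventions

*Proof of Corollary 3.* Let $X_n=r_n(V_n,\,H_n-\tau_n\mathbf 1)$. Then $(X_n,A_n)$ converges in distribution to $(X,A)$. Along any convergent sequence of these arguments, the criterion converges uniformly on $\mathcal W$. Its minimizers converge whenever the limiting minimizer is unique.

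The continuous mapping theorem and consistency of the standard errors show that the standardized error converges in distribution to $T=\hat w'Xc/\sigma_{\hat w}$, where $\hat w$ is the limiting best-fit rule. By the portmanteau theorem, the limit superior is at most $\Pr(|T|\ge z)$. Theorem 1 bounds this by $2\bar\Phi(z')$ for every $0<z'<z$. Let $z'\uparrow z$. ∎

*Proof of Proposition 4.* (a) Begin with a finite rule. Diagonalize $\Gamma_{VV}^{1/2}A\Gamma_{VV}^{1/2}$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_m\ge\gamma_{m+1}=0$. Whitening $V$ and rotating its columns gives independent vectors $\zeta_1,\dots,\zeta_m\sim N(0,I_J)$. With $a_{\ell,i}=\sum_{t\le i}(v_\ell'\zeta_t)^2$, we have

$$
\mathcal T(w_\ell)=a_{\ell,m},\qquad
Q(w_\ell)=\omega_\ell\sum_{i=1}^m(\gamma_i-\gamma_{i+1})\,a_{\ell,i}.
$$

Lemma A2 applies with $\mathcal F_i=\sigma(\zeta_1,\dots,\zeta_i)$, $\mu_i=\chi_i^2$ and $G_i(a,x)=\Pr(a+\chi_1^2>x)$. Thus $\mathcal T(\hat w)$ is stochastically no larger than $\chi_m^2$. Fatou's lemma extends this conclusion to limits.

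The probability of passing is therefore at least $1-\alpha_0$. By Theorem 1, the probability of both passing and falsely rejecting is at most $\alpha$. Dividing gives the result.

(b) The permutations preserve the law of $X$ and carry the scores and test statistics of one entry to those of another. All entries therefore have the same probability of winning, and the same probability of winning and rejecting. Each conditional rejection probability equals the overall one.

(c) If the winner is supported on the valid subset, it also wins when all entries not supported there are deleted. Apply Theorem 1 to the shorter list. ∎

### A.6. Necessity of separability

*Proof of Theorem 5.* For a standard bivariate normal pair with correlation $r$ and density $\phi_r$, let $\pi(r)$ be the probability that its absolute coordinates exceed $z>0$ and $s>0$, respectively. This function is even. Plackett's (1954) identity, $\partial_r\phi_r=\partial_1\partial_2\phi_r$, gives

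$$
\pi'(r)=2\{\phi_r(z,s)-\phi_r(z,-s)\}>0\qquad(0<r<1). \tag{A4}
$$

Put $U(b)=H-\tau\mathbf 1-Vb$, and let $z$ be the two-sided critical value at level $\alpha$. The fallback rule differs from always reporting $w$ only when the pre-test fails. Its size is therefore

$$
\alpha+\pi\{\operatorname{Corr}(\tilde w'U,\,w'Vg)\}-\pi\{\operatorname{Corr}(w'U,\,w'Vg)\}.
$$

By (A4), it overrejects for all $s$ and $\alpha$ if the first correlation exceeds the second in absolute value.

Call $b$ *exceptional* if no nonnegative comparisons $w,\tilde w$ and no $g\ne0$ give this strict inequality. Define the $J\times J$ matrices

$$
K(b)=\operatorname{Var}\{U(b)\},\qquad M_g(b)=\operatorname{Cov}\{U(b),Vg\}.
$$

The matrix $K(b)$ is positive definite.

Fix an exceptional $b$, a vector $g\ne0$, and a comparison $w$ with positive entries. By scale invariance, the function

$$
x\longmapsto\frac{(x'M_gw)^2}{x'Kx}
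$$

is maximized over the open positive orthant at $x=w$. If $w'M_gw=0$, the function vanishes on that orthant, so $M_gw=0$. Otherwise the first-order condition makes $M_gw$ a multiple of $Kw$. In either case $w$ is an eigenvector of $K^{-1}M_g$. Every vector in the open orthant is thus an eigenvector, which forces $K^{-1}M_g$ to be a scalar matrix. Hence

$$
M_g(b)\text{ is a multiple of }K(b)\text{ for every }g. \tag{A5}
$$

Condition (A5) is the vanishing of finitely many polynomials in $b$. These are the $2\times2$ minors formed from the entries of $M_g(b)$ and $K(b)$, with $g$ ranging over a basis. If the exceptional set is not null, the polynomials vanish identically, and (A5) holds for every $b$.

The derivative of $K$ in direction $g$ is $-(M_g+M_g')$, which is then a multiple of $K$. It follows that $K(b)/\operatorname{tr}K(b)$ equals a constant positive definite matrix $\Omega$. The matrices

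$$
\operatorname{Var}(H)=K(0),\qquad
\operatorname{Cov}(H,Vg)=M_g(0),\qquad
\operatorname{Cov}(Vb,Vg)=M_g(0)-M_g(b)
$$

are all multiples of $\Omega$. So is the cross-covariance of any two columns of $X$, and the covariance is separable. This contradicts the hypothesis and shows that the exceptional set is null. The final equivalence follows by combining this result with Theorem 1. ∎

### A.7. Necessity of quadratic fit

*Proof of Theorem 6.* Let $z$ be the two-sided normal critical value.

*Step 1: two chords with different midpoints.* For linearly independent $e,f\in\mathbb R^m$, put $q(y)=\|ye+zf\|$. For $s>\min q$, the set $\{q\le s\}$ is a nondegenerate compact interval. We claim that, for some $e$ and $f$, two such intervals have different midpoints. This is a version of the classical characterization of ellipses by the midpoints of parallel chords.

Suppose not. Then each $q$ is symmetric about some point $y_0$. By homogeneity, the linear map that sends $e$ to $-e$ and fixes $y_0e+zf$ is an isometry of the plane spanned by $e$ and $f$.

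The linear isometries of a normed plane form a compact group and hence preserve an inner product. In that inner product, our map is the orthogonal reflection that reverses $e$. Since $e$ can be any direction in the plane, all orthogonal reflections are isometries, and the norm is Euclidean on the plane. The parallelogram law then holds on $\mathbb R^m$. By Jordan and von Neumann (1935), the norm comes from an inner product, a contradiction.

Fix $e,f$ and intervals $I_j=\{q\le s_j\}$, $j=1,2$, with different midpoints.

*Step 2: a separable model.* Fix $\kappa\in\{-\tfrac12,\tfrac12\}$ and a small $\delta>0$. Let $(x_j,t_j)$, $j=1,2$, be centered normal with unit variances and separable covariance. The correlation is $\kappa$ between $x_j$ and $t_j$, and $\varrho=1-\delta^2/2$ across $j$. Set

$$
V_j=\delta^{-1}x_je+t_jf,\qquad H_j=\tau+b'V_j+t_j.
$$

The standardized error for control $j$ is $t_j$. The covariance of $X$ is separable, though its time factor is singular.

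Let $D=1\{\|V_1\|>s_1,\ \|V_2\|\le s_2\}$. Reversing the signs of all variables leaves $D$ unchanged. The size minus $\alpha$ is therefore

$$
\Delta=2\,\mathbb E\bigl[(1\{t_2>z\}-1\{t_1>z\})\,D\bigr].
$$

Put $W=(x_2-x_1)/\delta$ and $\zeta=(t_2-t_1)/\delta$. These are standard normal with correlation $\kappa$. They are independent of the two averages, which we write as

$$
\tfrac12(x_1+x_2)=\delta y,\qquad\tfrac12(t_1+t_2)=z+\delta u.
$$

Let $\psi_\delta$ be the joint density of the averages. It is uniformly bounded for small $\delta$ and converges locally uniformly to $\phi_\kappa$. Changing variables gives

$$
\frac{\Delta}{\delta^2}=2\,\mathbb E\iint\operatorname{sgn}(\zeta)\,1\{|u|<|\zeta|/2\}\;D\;\psi_\delta(\delta y,\,z+\delta u)\,dy\,du.
$$

Because $e$ and $f$ are linearly independent, $D=1$ implies that $|y+W/2|$ is at most a constant that does not depend on $\delta$. This supplies an integrable bound. As $\delta\downarrow0$, the indicator $D$ converges almost everywhere to

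$$
1\{y-W/2\notin I_1,\ y+W/2\in I_2\}.
$$

Its integral over $y$ is $|I_2|-O(W)$, where $O(x)$ is the length of $(I_1+x)\cap I_2$. Dominated convergence and $\mathbb E(\zeta\mid W)=\kappa W$ yield

$$
\lim_{\delta\downarrow0}\frac{\Delta}{\delta^2}=-2\kappa\,\phi_\kappa(0,z)\,\mathbb E\{W\,O(W)\}. \tag{A6}
$$

The function $O$ is continuous, nonzero and compactly supported. It is symmetric about the difference $\mu\ne0$ of the two midpoints and nonincreasing in the distance from $\mu$. For $x>0$, the difference $O(x)-O(-x)$ is therefore zero or has the sign of $\mu$. It is not identically zero, since a function symmetric about both $0$ and $\mu$ is periodic. Hence $\mathbb E\{W\,O(W)\}\ne0$. Choose the sign of $\kappa$ to make (A6) positive, and fix $\delta$ with $\Delta>0$.

*Step 3: removing the singularity.* Replace $\Gamma$ by $\Gamma+\epsilon I$. In the singular model, the events $\|V_j\|=s_j$ and $|t_j|=z$ have probability zero. The size is thus continuous at $\epsilon=0$ and still exceeds $\alpha$ for small $\epsilon>0$. The resulting model satisfies Assumption 1. It arises from independent regions when the treated region has covariance $\varrho(\Gamma+\epsilon I)$ and each control has covariance $(1-\varrho)(\Gamma+\epsilon I)$. ∎
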